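# Pulse-and-Glide Platoons with Drivability Penalties: A Sharp Synchronization Threshold at Weak Coupling

Claude

*Autonomous unpublished manuscript*

This paper determines when the vehicles of a platoon should pulse and glide in unison. Each vehicle trades fuel against speed and jerk, and neighbors pay a quadratic penalty on gap error. The $N$ vehicles share their dynamics, their costs differ by order $\eta$ from a nominal cost with a nondegenerate optimal cycle, and the gap weight is $Q\eta^2$. Letting $\eta\to0$ first and $N\to\infty$ afterwards, we show that (i) synchronized driving is exactly optimal above a critical weight $Q^{\rm crit}$ and strictly suboptimal below it, (ii) for bounded, independent, identically distributed frequency preferences, $Q^{\rm crit}$ grows like $N/\log^2N$ in random order and like $N^2/\log^2N$ in sorted order, but stays bounded in a suitably interleaved order, and (iii) at weights of the critical order, the optimal pulse rates are the slopes of a taut string. We prove the nondegeneracy hypothesis for the model of Whitehair, Denlinger and Fathy, for small jerk penalties and almost all parameters with road load below the most efficient engine power.

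Topics / Powertrain Control, Platooning, Optimal Periodic Control

## 1. INTRODUCTION

This paper studies globally optimal pulse-and-glide (PnG) driving in a platoon. A vehicle in PnG saves fuel by alternating efficient engine operation with coasting. Whitehair, Denlinger and Fathy [1] analyze this strategy with a quadratic penalty on jerk, which replaces infinitely fast switching with a cycle of finite period.

A finite period creates a conflict within a platoon. Vehicles with different engines or comfort settings prefer different pulse frequencies. If they pulse together, they give up these preferences. If they do not, the gaps between them oscillate.

The literature on single vehicles goes back to Gilbert [2] and includes Pontryagin analyses [1], [3]. Periodic motions are known to suffice for planar long-run problems [4], [5], and dissipativity is used to certify periodic operation [6]. For platoons, researchers have simulated PnG traffic [7] and designed stabilizing PnG controllers [8]. Synchronization itself is well understood for oscillators with prescribed dynamics [9]. In particular, Strogatz and Mirollo [10] show that a random chain locks when its coupling exceeds the largest partial sum of the frequency mismatches, which is of order $\sqrt N$.

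To our knowledge, two questions remain open. First, when does the *optimal* platoon synchronize? Second, how does the answer depend on the number and order of the vehicles? We answer both for nearly identical, weakly coupled vehicles. Synchrony ends when it first pays for some vehicles to gain whole pulses on others. The tolerated mismatch is proportional to the square root of the gap weight, and the price of a slip in a long platoon grows like $\log N$.

Several ideas come from other fields. The slip criterion is analogous to the Frank–van der Merwe transition [11] and to the flat pieces of Mather's action functions [12]. A slip is a vortex in the plane of vehicle index and time. We estimate its cost with the ball construction of Jerrard and Sandier [13], [14], which has also been used on lattices [15]. Our long-platoon results parallel the first critical field and the obstacle problem of superconductivity [16]. Taut strings are familiar from statistics [17], and the use of concavity to obtain generic uniqueness goes back to Mañé [18].

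Section 2 formulates the problem and states the results. Section 3 applies the minimum principle to one vehicle. Section 4 proves the threshold, and Section 5 evaluates it for long platoons. Section 6 validates the hypothesis for the model of [1].

## 2. PROBLEM FORMULATION

### 2.1 Vehicle Model

Position $s$, speed $v$ and propulsive force $F$ obey
$$\dot s=v,\qquad M\dot v=F-D(v),\qquad \dot F=u,\tag{1}$$
where $D(v)=D_0+D_2v^2$ with $D_0,D_2>0$. We write $x=(v,F)$ and $\dot x=f(x,u)$. The nominal running cost is
$$L=q(vF)-Cv+\tfrac12Ru^2,\tag{2}$$
with a smooth fuel rate $q$ and $R>0$.

A *motion* has $u\in L^2_{\rm loc}$, $0<v_1\le v\le v_2$ and $0\le F\le F_{\max}$, where $F_{\max}>D(v_2)$. It is *closed* if $x$ is periodic.

Let $(x_*,u_*)$ be a closed motion with mean cost $J_0$ and state orbit $\Pi$. Let $\Delta(x,u)$ be the distance to the curve $(x_*,u_*)$. We call this cycle **nondegenerate** if the following hold.

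- **(N1)** We have $v_1<v_*<v_2$ and $F_*<F_{\max}$, the input $u_*$ is Lipschitz, and $\dot v_*$ has exactly two zeros per period, both simple.
- **(N2)** The glide $\{F_*=0\}$ is an interval of positive length. With $H=L+\lambda\cdot f$, a Lipschitz periodic co-state satisfies
$$\dot\lambda=-H_x+(0,m),\qquad H_u=0,\qquad H=J_0,\tag{3}$$
where $m>0$ on the glide and $m=0$ elsewhere.
- **(N3)** For some $c>0$, every closed motion satisfies $\oint(L-J_0)\,dt\ge c\oint\Delta^2dt$.

We choose the time unit so that the period is 1. Let $\bar v$ be the mean of $v_*$, and let $\tilde s$ be the zero-mean primitive of $v_*-\bar v$.

### 2.2 Optimal Control Problem

All $N\ge2$ vehicles obey (1). Vehicle $i$ has running cost $L+\eta\ell_i$, where $\ell_i$ is a smooth function of $x$ plus a multiple of $u^2$. This covers differences in engine maps, speed weights and jerk weights. Positions are measured from assigned slots, so the gap errors are $d_k=s_{k+1}-s_k$. The problem is
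$$J=\inf\frac1T\int_0^T\Big[\sum_{i=1}^N(L+\eta\ell_i)(x_i,u_i)+\frac{Q\eta^2}{2}\sum_{k=1}^{N-1}d_k^2\Big]dt.\tag{4}$$
The infimum is over all $T$ and all *closed platoon motions*, meaning that the states and gaps are $T$-periodic.

Fix levels $\min v_*<v_a<v_b<\max v_*$. A *pulse* is a passage of the speed from below $v_a$ to above $v_b$. Each vehicle may make any number of pulses per period. A closed platoon motion is **$\rho$-synchronized** if these numbers are equal, and $|x_{k+1}-x_k|+|d_k|\le\rho$ for all $k$ and $t$.

### 2.3 Main Results

Let $\bar\ell_i$ be the mean of $\ell_i$ on the nominal cycle. Consider nearby cycles with frequency $1+\eta\nu^\phi$ and mean speed $\bar v+\eta\nu^\chi$. Section 3 shows that their best mean cost for vehicle $i$ is $J_0+\eta\bar\ell_i+\eta^2\Lambda_i(\nu)+o(\eta^2)$, where
$$\Lambda_i(\nu)=\tfrac12(\nu-\nu_i)^TK(\nu-\nu_i)+c_i,\qquad \nu=(\nu^\phi,\nu^\chi).\tag{5}$$
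The matrix $K$ is positive definite and depends only on the nominal vehicle. With $e_1=(1,0)$, put
$$\kappa=K_{11},\qquad\omega_i=\frac{e_1^TK\nu_i}{\kappa},\qquad S_k=\sum_{i\le k}(\omega_i-\bar\omega),\qquad h_k=\kappa S_k,$$
where $\bar\omega$ is the platoon average. Thus $\eta\omega_i$ is the frequency shift that vehicle $i$ prefers at mean speed $\bar v$.

The average gap penalty between two copies of the cycle, offset by $\phi$ in phase and $\chi$ in position, is
$$W(\phi,\chi)=\tfrac12\int_0^1\big(\chi+\tilde s(\theta+\phi)-\tilde s(\theta)\big)^2d\theta=\tfrac12\chi^2+W(\phi,0).$$
It vanishes exactly on $\mathbb Ze_1$, where its Hessian is $B={\rm diag}\big(\int_0^1(v_*-\bar v)^2,\,1\big)$.

For $H^1$ paths $\psi_i=(\phi_i,\chi_i)$, set $y_k=\psi_{k+1}-\psi_k$ and
$$\mathcal E(\psi)=\int\Big[\sum_i\tfrac12\psi_i'^TK\psi_i'+\sum_kW(y_k)\Big]d\tau.\tag{6}$$
A *slip path* has any finite duration, starts at $y=0$, and ends at $y_k=n_ke_1$ with $n\in\mathbb Z^{N-1}$. Define
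$$Q^{\rm crit}=\Big(\sup_{\text{slip paths},\,n\ne0}\frac{|h\cdot n|}{\mathcal E}\Big)^2,\qquad E_0=\frac1{4\pi}\Big[B^{1/2}\big(B^{-1/2}KB^{-1/2}\big)^{1/2}B^{1/2}\Big]_{11}.\tag{7}$$

Theorems 1 and 2 and Corollary 3 assume a nondegenerate nominal cycle.

**Theorem 1.** *Fix $N$, the $\ell_i$, and $Q>0$.*

*(a) Let $Q>Q^{\rm crit}$ and $\rho>0$. For all small $\eta$, every closed platoon motion that is not $\rho$-synchronized costs strictly more than some $\rho$-synchronized one.*

*(b) Let $Q<Q^{\rm crit}$. There is $c>0$ such that, for all small $\eta$, every closed platoon motion with equal pulse counts costs at least $J+c\eta^2$.*

Let $\eta\Omega_i$ be the pulse rate of vehicle $i$ minus the platoon average. An *optimal rate profile* is a limit point of $\Omega$, as $\eta\to0$, along motions of cost $J+o(\eta^2)$.

**Theorem 2.** *(a) There are positive constants $c,c'$, independent of $N$, with*
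$$c\max_i|\omega_i-\bar\omega|^2\le Q^{\rm crit}\le c'\max_kS_k^2.$$

*For (b) and (c), let $N\to\infty$ with $S_k=a_NY_N(k/N)$ for $0\le k\le N$. Assume that $a_N>0$, and that the $Y_N$ are bounded in $C^{1/3}[0,1]$ and converge uniformly to $Y\not\equiv0$.*

*(b) The critical weight satisfies*
$$Q^{\rm crit}\sim\Big(\frac{\kappa\max_k|S_k|}{E_0\log N}\Big)^2.$$

*(c) Let $Q=(\kappa a_N/(E_0\log N))^2$. Let $X$ be the taut string, that is, the minimizer of $\int_0^1X'^2$ subject to $X(0)=X(1)=0$ and $|X-Y|\le1$. For any optimal rate profiles, $N\Omega_{\lceil N\xi\rceil}/a_N\to X'(\xi)$ in the sense of distributions.*

Each straight stretch of the string is a sub-platoon with a common limiting pulse rate.

**Corollary 3.** *Let the $\omega_i$ be independent copies of a bounded random variable $\omega$ with variance $\sigma^2>0$.*

- *In the order drawn, $Q^{\rm crit}\log^2N/N$ converges in law to $(\kappa\sigma/E_0)^2\max|\mathbb B|^2$, where $\mathbb B$ is a standard Brownian bridge.*
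- *In sorted order, $Q^{\rm crit}\log^2N/N^2\to\big(\kappa\,\mathbb E|\omega-\mathbb E\omega|/(2E_0)\big)^2$ almost surely.*
- *In a suitable order, $Q^{\rm crit}$ is bounded independently of $N$.*

The last theorem concerns the fuel model of [1].

**Theorem 4.** *Let $q(P)=P\big(\beta_0+\frac\gamma2(P-P_0)^2\big)$ and $p(v)=vD(v)$. Let $\mathcal P$ be a compact set of positive parameters $(\beta_0,\gamma,P_0,C)$ for which $\beta_0p'(v_0)=C$ has a solution with*
$$v_1<v_0<v_2,\qquad p(v_0)<P_0<v_0F_{\max}.$$
*There is $R_0>0$ such that, for every $0<R<R_0$, a nondegenerate cycle exists at almost every point of $\mathcal P$.*

In the proofs we take $Q=1$. The general case follows on replacing $\eta$ by $\eta\sqrt Q$ and $\ell_i$ by $\ell_i/\sqrt Q$. Brackets $[\cdot]_I$ denote the increment over an interval $I$.

## 3. APPLICATION OF THE MINIMUM PRINCIPLE TO ONE VEHICLE

### 3.1 Reduction to Single Loops

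An *oval* is a closed motion with bounded $u$ whose speed rises once and falls once per period, with $\dot v=0$ at only finitely many times. The following lemma is a version of the planar reductions in [4], [5].

**Lemma 5.** *Let $\Psi(x,u)$ be continuous and $O(1+u^2)$. If $\oint\Psi\,dt\ge0$ for all steady motions and ovals in an open set of states, then the same holds for all closed motions in that set.*

*Proof.* With distance as the independent variable, (1) is affine in $(v^2,F)$. Convolving these two functions with the heat kernel preserves the dynamics and the limits, and converges in $H^1$. We may therefore assume that the motion is analytic. It is then steady or has finitely many monotone runs.

If there are more than two runs, take one of least height, say a fall from $v''$ to $v'$. Both adjacent rises cover $[v',v'']$. The earlier rise has zero acceleration at $v''$, and the later one has zero acceleration at $v'$. Their accelerations thus agree at some speed, so they pass through a common state. Cutting there removes an oval and leaves a closed motion with fewer runs. Induction completes the proof. ∎

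### 3.2 Slow Variables and Local Cost

By (N1), $\Pi$ is an embedded $C^{1,1}$ curve. A thin neighborhood of it carries a $C^{1,1}$ phase map $\Theta$ into $\mathbb R/\mathbb Z$, with $\Theta(x_*(\theta))=\theta$. In this neighborhood,
$$|(x,u)-(x_*,u_*)(\Theta(x))|+\big|\tfrac d{dt}\Theta(x)-1\big|\lesssim\Delta.\tag{8}$$
Let $\tilde\ell_i$ be a primitive of $\ell_i(x_*,u_*)-\bar\ell_i$. Define
$$\phi=\Theta(x)-t,\qquad\chi=s-\bar vt-\tilde s(\Theta(x)),\qquad g_i=\ell_i-\bar\ell_i-\tfrac d{dt}\tilde\ell_i(\Theta(x)).$$

To extend these definitions, multiply $\tilde s\circ\Theta$, $\tilde\ell_i\circ\Theta$ and $\dot\phi$ by a cutoff equal to 1 near $\Pi$. Increments of $\phi$ always mean integrals of this $\dot\phi$. Values of $\phi$ modulo 1 always mean $\Theta-t$, with $\Theta=0$ outside the neighborhood. Then $\psi=(\phi,\chi)$ and $g_i$ satisfy, along every motion,
$$|\dot\psi|\lesssim\Delta,\qquad|g_i|\lesssim\Delta+\Delta^2.\tag{9}$$

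For a closed motion,
$$\Big|\text{number of pulses}-\oint(1+\dot\phi)\,dt\Big|\lesssim\oint\Delta^2dt.\tag{10}$$
To see this, divide time into windows of about unit length, repeating the period if necessary. Call a window good if $\int\Delta^2$ on it is below a small constant. On a run of good windows, the state stays near $\Pi$ and each turn of the phase gives one pulse. The discrepancy is bounded on each run, and is zero if all windows are good. On any other window both terms are $O(\int\Delta^2)$.

Let $\Sigma(x)$ be the infimum of $\int(L-J_0-c\Delta^2)dt$ over motions from $x$ to $x_*(0)$. Every closed motion contains a state with $\dot v=0$, and a slow change of speed joins that state to $\Pi$ in either direction. By (N3), $\Sigma$ is therefore finite along closed motions. The interval function
$$\mathcal R(I)=\int_I(L-J_0)\,dt+[\Sigma(x)]_I\ \ge\ c\int_I\Delta^2dt\tag{11}$$
is additive and equals the excess cost over a full period.

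**Splicing.** Fix a compact arc of the cycle on which $F_*>0$. Suppose that a position function on this arc is within a small distance $r$, in $H^3$, of a copy of the nominal motion. Then it is admissible and has $\mathcal R=O(r^2)$. Indeed, it extends to a perturbation of the cycle supported in $\{F_*>0\}$. The first variation vanishes, so the total excess is $O(r^2)$, and $\mathcal R\ge0$ on the rest of the period.

Two such position functions can thus be blended by a smooth cutoff at cost $O(r^2)$. By (8), this applies to any motion with $\int\Delta^2dt=O(r^2)$ over a few time units.

### 3.3 Linearization

Take a closed motion near $\Pi$ with one turn and period $1+\alpha$ near 1, and rescale its period to 1. Put $z=x-x_*$, $w=u-u_*$, $Z=(z,w,\alpha)$ and $\|Z\|=\|z\|_\infty+\|w\|_2+|\alpha|$. By (1) and (8),
$$\Big(\oint\Delta^2\Big)^{1/2}\lesssim\|Z\|\lesssim\Big(\oint\Delta^2\Big)^{1/2}+|\Theta(x(0))|.\tag{12}$$
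Since $H=J_0$ gives $\int\lambda\cdot\dot x_*=0$, integration by parts and (3) yield
$$\begin{aligned}\oint(L-J_0)\,dt&=\int_0^1\big[(1+\alpha)(H(x,u,\lambda)-J_0)+\dot\lambda\cdot z\big]\\&=\tfrac12\mathcal V(Z)+\int_0^1mF+O\big((\|z\|_\infty+|\alpha|)\|Z\|^2\big),\end{aligned}\tag{13}$$
where $\mathcal V(Z)=\int_0^1(z^TH_{xx}z+Rw^2+2\alpha H_xz)$. The linearized dynamics and phase condition are
$$\dot z=f_xz+(0,w)+\alpha\dot x_*,\qquad\nabla\Theta(x_*(0))\cdot z(0)=0.\tag{14}$$

*A nonzero periodic solution of (14) is not everywhere tangent to $\Pi$.* If $z=\zeta\dot x_*$, the first component of (14) gives $\dot\zeta=\alpha$. Periodicity and the phase condition then force $Z=0$.

Let $\mathcal K$ be the space of periodic solutions with $z_F=0$ on the glide. Those with $z_F$ smooth and compactly supported in $\{F_*>0\}$ are dense. Each of these is realized, up to $O(\eta^2)$, by the closed motion with force $F_*+\eta z_F$ and period $1+\eta\alpha$. Its periodic speed exists by the implicit function theorem, because $D'>0$. Hence (N3), (12) and (13) show that $\mathcal V$ is coercive on $\mathcal K$.

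The map $\nu(Z)=(-\alpha,\int z_v)$ is onto $\mathbb R^2$. Indeed, $\alpha$ is free, a positive force increment raises the speed, and a time shift restores the phase condition. Define
$$\Lambda_i(\nu)=\min\Big\{\tfrac12\mathcal V(Z)+\int_0^1\nabla\ell_i\cdot(z,w):\ Z\in\mathcal K,\ \nu(Z)=\nu\Big\}.$$
This has the form (5). The preference $\omega_i$ is linear in $\ell_i$, and the tangency observation shows that this linear map is not zero.

**Lemma 6.** *Let $\eta\to0$.*

*(a) Uniformly for bounded $\nu$, there are closed motions with $\|Z\|=O(\eta)$, frequency $1+\eta\nu^\phi$, mean speed $\bar v+\eta\nu^\chi$, and mean cost $J_0+\eta\bar\ell_i+\eta^2\Lambda_i(\nu)+o(\eta^2)$ for vehicle $i$.*

*(b) Fix $\mu\in\mathbb R^2$, and let $\Lambda_i^*$ be the convex conjugate of $\Lambda_i$. Uniformly over closed motions near $\Pi$, of any period $T$,*
$$\oint\big[L-J_0+\eta g_i-\eta\mu\cdot\dot\psi\big]dt\ge-\eta^2T\big(\Lambda_i^*(\mu)+o(1)\big).$$

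*Proof.* (a) The minimizing $Z$ is affine in $\nu$. Approximate it by the dense directions above and realize these. Correct the mean speed with a small positive or negative force bump, and take a diagonal sequence.

(b) Since $\Lambda_i^*\ge0$, Lemma 5 leaves only steady motions and ovals for which the left side is negative. By (N3) and (9), these have $\oint\Delta^2\lesssim\eta^2T$. By (8), their number of turns is $T(1+O(\eta))$, which is positive. They are therefore ovals, and an oval near $\Pi$ makes at most one turn. Hence $T=1+O(\eta)$.

Start such an oval at $\Theta=0$, so that $\|Z\|=O(\eta)$. By (13), $\int mF=O(\eta^2)$, so every weak limit $Z_0$ of $Z/\eta$ lies in $\mathcal K$. The $z$-components converge uniformly and $R>0$. The lower limit of the left side divided by $\eta^2$ is therefore at least
$$\tfrac12\mathcal V(Z_0)+\int\nabla\ell_i\cdot(z_0,w_0)-\mu\cdot\nu(Z_0)\ge-\Lambda_i^*(\mu).\qquad∎$$

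## 4. PHASE REDUCTION AND THE CRITICAL GAP WEIGHT

### 4.1 The Reduced Cost

In this section $N$ is fixed, and intervals are measured in the slow time $\tau=\eta t$. Define
$$\mathcal A(I)=\frac1\eta\sum_i\Big(\mathcal R_i(I)+\int_Ig_i\,d\tau\Big)+\frac12\sum_k\int_Id_k^2\,d\tau,$$
$$\mathcal D(I)=\int_I\Big(\sum_i\frac{\Delta_i^2}{\eta^2}+\sum_kd_k^2\Big)d\tau.$$
A closed platoon motion has mean cost $NJ_0+\eta\sum\bar\ell_i+\eta^2j$, where $j$ is $\mathcal A$ per unit slow time. By (9) and (11),
$$\mathcal A(I)\ge c\,\mathcal D(I)-O(|I|).\tag{15}$$

Let $\bar\nu$ be the average of the $\nu_i$. Put $j_*=\sum_i\Lambda_i(\bar\nu)$ and $\mathbf h_k=\sum_{i\le k}K(\nu_i-\bar\nu)$, whose first component is $h_k$. Summation by parts gives
$$\begin{aligned}\mathcal A_0(\psi)&:=\int_I\Big[\sum_i\Lambda_i(\psi_i')+\sum_kW(y_k)\Big]d\tau\\&=j_*|I|+\mathcal E(\psi-\bar\nu\tau)+\Big[\sum_k\mathbf h_k\cdot y_k\Big]_I.\end{aligned}\tag{16}$$

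**Lemma 7.** *Let $\eta\to0$.*

*(a) Suppose that $1/4\le|I|\le2$ and $\mathcal D(I)$ is bounded. Then the states approach $\Pi$ uniformly. Along a subsequence, and after translations, the slow variables converge uniformly to an $H^1$ path $\psi$, with $\liminf\mathcal A(I)\ge\mathcal A_0(\psi)$.*

*(b) Every continuous piecewise linear $\psi$ is followed within $O(\eta)$ by a platoon motion with $\mathcal A\to\mathcal A_0(\psi)$. This is uniform over bounded families of linear paths. At either end, the motion can be spliced to any motion that has the same slow variables there and has $\int\Delta_i^2dt=O(\eta^2)$ over the adjacent few time units.*

*Proof.* (a) We have $\int\Delta_i^2dt=O(\eta)$ and $|\dot x_i|\lesssim1+\Delta_i$, so the states approach $\Pi$. By (9), the $\psi_i'$ are bounded in $L^2$. Also,
$$d_k=\chi_{k+1}-\chi_k+\tilde s(t+\phi_{k+1})-\tilde s(t+\phi_k).$$
This bounds the differences of the $\chi_i$ and gives compactness. Averaging over the fast time gives $\frac12\int d_k^2\to\int W(y_k)$.

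Now fix a vehicle and a subinterval $[a,b]$. At most $O(\eta^{-1/2})$ unit windows of fast time have $\int\Delta^2dt>\eta^{3/2}$. We can thus move $a$ and $b$ inward by $o(1)$, and splice both ends to the nominal cycle at cost $O(\eta^{3/2})$. Following the cycle then closes the motion. On the discarded pieces, $\mathcal R\ge0$ and the $g_i$ term is $o(1)$. Lemma 6(b) shows that this vehicle contributes at least
$$\mu\cdot(\psi_i(b)-\psi_i(a))-(b-a)\Lambda_i^*(\mu)-o(1).$$
Optimizing $\mu$ and refining a partition of $I$ gives $\int\Lambda_i(\psi_i')$.

(b) On a piece with slope $\nu$, use the cycle of Lemma 6(a). Its position is
$$s_i(t)=\bar vt+\chi_i(\eta t)+\tilde s_\nu\big(t+\phi_i(\eta t)\big),$$
where $\tilde s_\nu$ is 1-periodic and equals $\tilde s+O(\eta)$ in $H^3$. At a corner or an end, both motions to be joined are within $O(\eta)$ of one copy of the nominal motion. Splicing changes $\mathcal A$ by $O(\eta)$. The gap terms converge as in (a). ∎

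### 4.2 A Local Inequality

For $h'\in\mathbb R^{N-1}$, let
$$G(h')=\inf_{\text{slip paths}}\frac{\mathcal E+h'\cdot n}{\text{duration}}.$$
This is finite and nonpositive. Since $\mathcal E(-\psi)=\mathcal E(\psi)$, we have $G(h)=0$ exactly when $Q^{\rm crit}\le1$.

Let $y^\phi$ denote the phase components of $y$. Define $U_{h'}(y)$ as the infimum of $\mathcal E+[h'\cdot y^\phi]_I-G(h')|I|$ over all paths starting at $y$. It depends on the phases only modulo 1, and it is nonpositive.

It is also bounded below. The running cost is nonnegative outside a compact subset of $(\mathbb R/\mathbb Z\times\mathbb R)^{N-1}$. The part of a path between its first and last visits to that set can be completed to a slip path at bounded cost. Since nearby points can be joined cheaply, $U_{h'}$ is continuous. By its definition, every path satisfies
$$\mathcal E+[h'\cdot y^\phi]_I-G(h')|I|+[U_{h'}(y)]_I\ge0.\tag{17}$$

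For an actual platoon motion, put
$$b(I)=\mathcal A(I)-(j_*+G(h'))|I|-\Big[\sum_k(\mathbf h_k-h_k'e_1)\cdot y_k\Big]_I+[U_{h'}(y)]_I.$$
For $1/4\le|I|\le2$, the bracketed terms are $O(1+\sqrt{\mathcal D})$, so $b\ge c\mathcal D-O(1)$. Lemma 7(a) thus applies to any sequence with $b$ bounded above. Together with (16) and (17), it gives
$$b(I)\ge-o(1),\quad\text{uniformly over motions and such intervals.}\tag{18}$$

Repeat a closed motion as necessary, divide it into intervals of length between 1 and 2, and sum (18). If $j$ is bounded above, (10) and (15) convert the phase increments into pulse counts. We obtain
$$j\ge j_*+G(h')+\sum_k(h_k-h_k')(\Omega_{k+1}-\Omega_k)-o(1).\tag{19}$$

Taking $h'=h$ gives $j\ge j_*+G(h)-o(1)$. Conversely, take a nearly optimal piecewise linear slip path, add the common drift $\bar\nu\tau$, and apply Lemma 7(b). Changing its duration by less than one fast time unit closes the common phase. Therefore
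$$J=NJ_0+\eta\sum_i\bar\ell_i+\eta^2\big(j_*+G(h)\big)+o(\eta^2).\tag{20}$$

### 4.3 Proof of Theorem 1

For (b), we have $G(h)<0$. With equal pulse counts, (19) at $h'=0$ gives $j\ge j_*-o(1)$. Comparison with (20) proves the claim.

Part (a) is an exact statement, so it needs more than the expansion (20). We remove slips one at a time.

Choose $\sqrt{Q^{\rm crit}}<\vartheta<1$, so that $G(h/\vartheta)=0$. Define $b$ with $h'=h$, but use $\vartheta U_{h/\vartheta}$ in place of $U_h$. By (17), the lower limit of $b$ in Lemma 7(a) is now at least $(1-\vartheta)\mathcal E(\psi-\bar\nu\tau)$. So (18) still holds. In addition, for each $r>0$ there is $\beta(r)\in(0,1]$ such that, for small $\eta$ and $1\le|I|\le2$,
$$b(I)\le\beta(r)\ \Longrightarrow\ \mathcal D(I)=O(1)\ \text{ and }\ \max_k\sup_I{\rm dist}(y_k,\mathbb Ze_1)\le r.\tag{21}$$

Putting every vehicle on its cycle from Lemma 6(a) with $\nu=\bar\nu$ gives a $\rho$-synchronized motion with $j=j_*+o(1)$. We need only consider motions costing no more than this one. By (20), they also have $j=j_*+o(1)$.

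Divide such a motion into intervals as above. Fix $r_0$ small compared with $\rho$, and call an interval *rough* if $b>\beta_0':=\beta(r_0)$. By (21), a motion without rough intervals is $\rho$-synchronized. Fix a much smaller $r_1$, and call an interval *calm* if $b\le\beta_1':=\min(\beta(r_1),\beta_0')$. Calm intervals exist, because the average of $b$ is $o(1)$.

In the middle half of each calm interval, choose a cut time around which $\sum_i\int\Delta_i^2dt=O(\eta^2)$ over ten fast time units. Consider a segment between consecutive cuts that contains a rough interval. Its two end pieces satisfy (18), and each complete interval within it has $b>\beta_1'$. Whatever its length,
$$b(\text{segment})+(j_*-j)\,|\text{segment}|\ge\beta_0'-o(1).\tag{22}$$

We replace this segment with a bridge of fast duration between $1/\eta$ and $1/\eta+1$. The remainder of the motion may be shifted in time and position. Choose the duration and the shift so that $\psi_1$ must advance by $\bar\nu$ across the bridge. Every $\psi_i$ must then advance by $\bar\nu+O(r_1)$, modulo $\mathbb Ze_1$.

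Interpolate linearly and apply Lemma 7(b). By (16) and the continuity of $U_{h/\vartheta}$, the left side of (22) for the bridge is at most $\beta_0'/2$, provided that $r_1$ and then $\eta$ are small.

Make this replacement in every segment containing a rough interval. The result is closed and $\rho$-synchronized. The bracketed terms in $b$ cancel over a period, so the total of $\mathcal A-j|I|$ has fallen from zero to a negative number. The new motion is strictly cheaper. ∎

## 5. LONG PLATOONS

### 5.1 Slips as Vortices

Constants in this section are independent of $N$, and $l=\log N$. Choose a basis $\mathbf b_1,\mathbf b_2$ of $\mathbb R^2$ that is orthonormal for $B$ and orthogonal for $K$. Write $k_j=\mathbf b_j^TK\mathbf b_j$ and $e_1=\sum\gamma_j\mathbf b_j$. Then
$$4\pi E_0=\gamma_1^2\sqrt{k_1}+\gamma_2^2\sqrt{k_2}.\tag{23}$$

Extend a slip path by constants to all times. Let $\hat y_k$ be $y_k$ with its phase reduced to $[-\frac12,\frac12)$. To the cell $[k,k+1]\times[m,m+1]$, assign the integer
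$$n_{km}=[\phi_{k+1}]_m^{m+1}-[\phi_k]_m^{m+1}-[\hat y_k^\phi]_m^{m+1}.\tag{24}$$
Then $\sum_mn_{km}=n_k$. The *cell energy* consists of the terms of (6) for vehicles $k,k+1$ and their gap, over $[m,m+1]$.

Given $\delta>0$, choose $r<\frac12$ such that $W(y)\ge\frac{1-\delta}2y^TBy$ for $|y^\phi|\le r$. Call a cell a *core* if $|\hat y_k^\phi|>r$ somewhere in it. Every core has energy at least a positive constant, and $n_{km}=0$ outside cores. Also, $|n_{km}|$ is at most 1 plus a multiple of the square root of the cell energy. Hence
$$\#\{\text{cores}\}+\sum|n_{km}|\lesssim\mathcal E,\tag{25}$$
and the same holds within any window of time.

This proves the upper bound in Theorem 2(a). For the lower bound, advance vehicle $i$ alone by one turn in unit time. Then $\mathcal E=O(1)$ and $|h\cdot n|=\kappa|\omega_i-\bar\omega|$.

### 5.2 The Cost of a Slip

We use the following published result ([13], [14]; see [16, Chapter 4]).

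**Ball construction.** *Take an open planar set, a finite family of closed discs of total radius $r_0$, and a factor $\Gamma>1$. The discs can be covered by disjoint discs of total radius at most $\Gamma r_0$ with the following property. Let $a$ be an $H^1$ map into $\mathbb R/\mathbb Z$, defined on the open set outside the initial discs. On each final disc contained in the open set, with the initial discs removed,*
$$\tfrac12\int|\nabla a|^2\ge\frac{|\deg a|}{4\pi}\log\Gamma,$$
*where the degree is taken on the boundary of that disc.*

**Lemma 8.** *Let $\zeta=\zeta_N$ vanish at 0 and 1, satisfy $|\zeta|\le1$, and be bounded in $C^{1/3}[0,1]$. Let $\Omega_i^\circ=O(l/N)$, and let $\mathcal E^\circ$ be (6) with $\psi_i'$ replaced by $\psi_i'-\Omega_i^\circ e_1$. Uniformly over slip paths,*
$$E_0\,l\,\Big|\sum_k\zeta(k/N)n_k\Big|\le\mathcal E^\circ+o(\mathcal E+\mathcal E^\circ).$$

*Proof.* Set $\Omega^\circ=0$ outside the duration of the path. Replace $\zeta$ with its piecewise linear interpolant at mesh about $l^{-6}$. This changes $\zeta$ by $O(l^{-2})$, which is harmless by (25), and makes its Lipschitz constant $O(l^4)$.

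Take a partition of unity in time by trapezoids with integer corners, length about $lN$, and ramps of length $N$. By averaging over its translates, we may assume that the overlaps carry only $O(1/l)$ of $\mathcal E+\mathcal E^\circ$.

Fix one trapezoid, and let $\mathcal E_1,\mathcal E_1^\circ$ be the energies over its support. Its product with $\zeta(\xi/N)$ is a weight with Lipschitz constant $O(l^4/N)$. Let $\mathcal N$ be the sum of the $n_{km}$ with this weight. It suffices to prove
$$E_0\,l\,|\mathcal N|\le\frac{1+o(1)}{1-\delta}\,\mathcal E_1^\circ+o(\mathcal E_1),\tag{26}$$
since we can then sum over the trapezoids and let $\delta\to0$.

The squares of the increments $[\phi_k]_m^{m+1}$ and of the values $\hat y_k^\phi(m)$ sum to $O(\mathcal E_1)$. Summation by parts in (24) and the Cauchy–Schwarz inequality give $|\mathcal N|\lesssim l^5\sqrt{\mathcal E_1}$. This proves (26) when $\mathcal E_1\ge l^{14}$.

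Suppose that $\mathcal E_1<l^{14}$. Outside the cores, interpolate
$$\psi(\xi,\tau)=\psi_k(\tau)+(\xi-k)\hat y_k(\tau),\qquad k\le\xi\le k+1.$$
This is an $H^1$ map into $\mathbb R^2/\mathbb Ze_1$. Its degree around a set of cores is the sum of their $n_{km}$, up to orientation. Interpolate $\Omega^\circ$ linearly as well. By convexity,
$$\tfrac12\iint\big(|\partial_\tau\psi-\Omega^\circ e_1|_K^2+|\partial_\xi\psi|_B^2\big)\le\frac{\mathcal E_1^\circ}{1-\delta}.\tag{27}$$

In the basis $\mathbf b_j$, the integral splits into two scalar energies. When $\gamma_j\ne0$, coordinate $j$ takes values in $\mathbb R/\gamma_j\mathbb Z$. Apply the ball construction to it in the variables $(\sqrt{k_j}\,\xi,\tau)$, starting from discs that cover the cores, with $\Gamma=N/l^{24}$.

The final total radius is $O(\Gamma\mathcal E_1)=O(N/l^{10})$. The weight thus varies by $O(l^{-6})$ on each disc. It is itself $O(l^{-6})$ on discs that meet the boundary of the rectangle. By (25), the absolute degrees of the interior discs sum to at least $|\mathcal N|-O(l^{-6}\mathcal E_1)$. With $\Omega^\circ$ omitted, coordinate $j$ therefore has energy at least
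$$\frac{\gamma_j^2\sqrt{k_j}}{4\pi}\,\log\Gamma\,\big(|\mathcal N|-O(l^{-6}\mathcal E_1)\big)$$
on these discs. Their area is $O(\Gamma^2\mathcal E_1^2)$, so restoring $\Omega^\circ$ loses at most $O\big((l/N)\Gamma\mathcal E_1^{3/2}\big)=o(\mathcal E_1)$. Adding the two coordinates, and using (23), (27) and $\log\Gamma\sim l$, gives (26). ∎

### 5.3 Proof of Theorem 2 and Corollary 3

With $Q=1$, the scaling in part (c) reads $a_N=E_0l/\kappa$, so $h_k=E_0l\,Y_N(k/N)$. We claim that
$$\frac{N}{\kappa a_N^2}\,G(h)\longrightarrow-\frac12\int_0^1X'^2.\tag{28}$$

*Lower bound.* Choose a smooth $\tilde X$ that vanishes at both ends, is close to $X$ in $H^1$, and satisfies $\max|\tilde X-Y|<1$. It is obtained by mixing $X$ with a smooth approximation of $Y$ and then smoothing. Set $\Omega_i^\circ=a_N\big(\tilde X(i/N)-\tilde X((i-1)/N)\big)$. For a slip path of duration $\tau_1$, completing the square gives
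$$\mathcal E+h\cdot n=\mathcal E^\circ+E_0l\sum_k(Y_N-\tilde X)(k/N)\,n_k-\frac{\kappa\tau_1}2\sum_i(\Omega_i^\circ)^2.$$
We also have $\mathcal E\le2\mathcal E^\circ+\kappa\tau_1\sum(\Omega_i^\circ)^2$. By Lemma 8 and the strict bound on $\tilde X-Y$, the right side is at least $-(\frac12+o(1))\kappa\tau_1\sum(\Omega_i^\circ)^2$. Letting $\tilde X\to X$ gives the lower bound in (28).

*Upper bound.* A row of slips at gap $k$, with spacing $\tau_0\asymp N/l$, is given by
$$\psi_i(\tau)=\sum_{j=1}^2\frac{\gamma_j\mathbf b_j}{2\pi}\,\arg\cosh\frac{\pi\big(\sqrt{k_j}\,\xi+\sqrt{-1}\,\tau\big)}{\tau_0},\qquad\xi=i-k-\tfrac12.$$
The argument is continuous in $\tau$ and zero at $\tau=0$. The row is the sum of a drift ${\rm sign}(\xi)\,\tau e_1/(2\tau_0)$ and a $\tau_0$-periodic part.

The gradient of the periodic part is $O(\tau_0^{-1}e^{-c|\xi|/\tau_0})$ for $|\xi|\ge\tau_0$. Near a zero of the hyperbolic cosine, it equals the gradient of the corresponding polar-angle expression up to $O(1/\tau_0)$. Replacing sums by integrals and $W$ by its quadratic part makes an error with density $O((1+r)^{-3})$ at distance $r$ from that zero. By (23), the periodic part has energy $E_0\log\tau_0+O(1)$ per period.

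Let $w$ be a step function on $[0,1]$ with rational jumps. Superpose one row of the appropriate sign for each jump, together with a common drift, so that vehicle $i$ has mean velocity $(a_N/N)w(i/N)e_1$. Over a common period, this is a slip path. The periodic parts have zero mean velocity, so they have no kinetic cross term with the drift. Distinct rows are a distance of order $l\tau_0$ apart, so their interaction is $o(1)$ per slip. Consequently,
$$\limsup\frac{N}{\kappa a_N^2}G(h)\le\frac12\int w^2+\int|dw|+\int Y\,dw.\tag{29}$$
Approximating $dw$ by finitely many atoms extends (29) to all $w$ of bounded variation.

The measure $X''$ is nonnegative on $\{X=Y+1\}$, nonpositive on $\{X=Y-1\}$, and zero elsewhere. These two compact sets are disjoint and avoid the endpoints. Thus $w=X'$ has bounded variation, and $\int|dw|=\int(X-Y)\,dw$. The right side of (29) then equals $-\frac12\int X'^2$. This proves (28).

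*Part (b).* Lemma 8 with $\Omega^\circ=0$ gives the upper bound on $Q^{\rm crit}$. For the lower bound, use the homogeneity of (7) to rescale $h$ so that $a_N=E_0l/\kappa$ and $\max|Y|$ is slightly greater than 1. Then $X\not\equiv0$. By (28), $G(h)<0$ for large $N$, which means $Q^{\rm crit}>1$.

*Part (c).* By (19) and (20), an optimal rate profile satisfies
$$G(h')\le G(h)+\sum_k(h_k'-h_k)(\Omega_{k+1}-\Omega_k)\quad\text{for all }h'.$$
Let $w_N(\xi)=N\Omega_{\lceil N\xi\rceil}/a_N$, and let $\zeta$ be smooth and vanish at both ends. Take $h'_k=h_k+\varepsilon E_0l\,\zeta(k/N)$. Since $X+\varepsilon\zeta$ is admissible for the profile $Y+\varepsilon\zeta$, (28) gives
$$-\tfrac12\int(X'+\varepsilon\zeta')^2\le-\tfrac12\int X'^2-\varepsilon\int w_N\zeta'+o(1).$$
Letting $\varepsilon\to0$ from both sides yields $\int w_N\zeta'\to\int X'\zeta'$. Both $w_N$ and $X'$ have mean zero, so (c) follows. ∎

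*Corollary 3.* In the order drawn, take $a_N=\sqrt N$ and interpolate $Y_N$ linearly. By Donsker's theorem, $Y_N$ converges in law to $\sigma\mathbb B$. Its $C^{1/3}$ norms are tight by Kolmogorov's criterion. A subsequence argument makes Theorem 2(b) uniform over profiles with bounded Hölder norm and supremum norm bounded away from zero. This gives the first statement.

In sorted order, take $a_N=N$. The $Y_N$ are uniformly Lipschitz and converge almost surely to the integral of the centered quantile function. Its supremum norm is $\frac12\mathbb E|\omega-\mathbb E\omega|$.

For the last statement, always append a vehicle whose mismatch $\omega_i-\bar\omega$ has sign opposite to the current partial sum, and append any vehicle when that sum is zero. This is possible because the mismatches sum to zero. It keeps $|S_k|\le\max_i|\omega_i-\bar\omega|$, and Theorem 2(a) applies. ∎

## 6. VALIDATION OF THE NONDEGENERACY HYPOTHESIS

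This section proves Theorem 4. Put $P=vF$, $\tilde q(P)=\frac\gamma2P(P-P_0)^2$ and $g_0(v)=\beta_0p(v)-Cv$. Since $P=p(v)+Mv\dot v$, on closed motions $L$ may be replaced by
$$g_0(v)+\tilde q(P)+\tfrac12Ru^2.$$
This only shifts the first co-state. The function $g_0$ is strictly convex, with its minimum at $v_0$. Let $J_0$ be the infimum of the mean cost. All limits as $R\to0$ below are uniform on $\mathcal P$.

### 6.1 Existence and Shape

Alternating rapidly and smoothly between $F=0$ and $F=P_0/v_0$, with mean $D(v_0)$, shows that $J_0\to g_0(v_0)$ as $R\to0$. Since $\tilde q(p(v_0))>0$, every steady motion costs at least $J_0+\delta$ for some fixed $\delta>0$ and all small $R$. An oval with period $T$ and speed range $[v_-,v_+]$ thus satisfies
$$\oint(L-J_0)\,dt\ge\delta T-O(v_+-v_-).\tag{30}$$

By Lemma 5, there is a minimizing sequence of ovals. By (30), any such sequence has $T\lesssim v_+-v_-$. For fixed $R$, the mean of $u^2$ is bounded, so $v_+-v_-\lesssim T^2$. The periods are therefore bounded above and below. A subsequence converges uniformly to an optimal closed motion whose speed is weakly increasing on one arc and weakly decreasing on the other.

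Consider any optimal motion of this kind as $R\to0$. The mean of $g_0(v)-g_0(v_0)+\tilde q(P)$ tends to zero, while $T$ and $|\dot v|$ stay bounded. Hence $v\to v_0$ uniformly, and $T\to0$ by (30). The distribution of $P$ tends to the law on $\{0,P_0\}$ with mean $p(v_0)$, which gives positive weight to both points.

The speed limits are inactive, and each nearby force profile determines a periodic speed. Optimality in $F$ is thus a one-dimensional obstacle problem, whose standard regularity makes $u$ Lipschitz. The minimum principle reads
$$\begin{aligned}\dot\lambda_1&=-g_0'(v)-F\tilde q'(P)+\lambda_1D'(v)/M,\\R\dot u&=v\tilde q'(P)+\lambda_1/M-m,\\\tfrac12Ru^2&=g_0(v)-J_0+\tilde q(P)+\lambda_1\dot v,\end{aligned}\tag{31}$$
where $m$ vanishes away from the force limits.

The first equation shows that $\lambda_1$ is bounded and has oscillation $O(T)$. The third gives $\lambda_1\dot v\ge-o(1)$ where $P$ is near 0 or $P_0$. At these two kinds of points, $\dot v$ has opposite signs and is bounded away from zero. Hence $\lambda_1\to0$. It follows that $u$ can vanish only where $P$ is near 0 or $P_0$. In particular, $F<F_{\max}$.

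Where $\dot v=0$, (31) gives $\frac12Ru^2\ge\delta$. Every zero of $\dot v$ is therefore simple, and there are exactly two. The motion is an oval satisfying (N1).

At the maximum of $F$ on a component of $\{F>0\}$, we have $u=0$ and $\dot u\le0$. Since $\tilde q'(0)>0$, the second equation in (31) forces $P$ to be near $P_0$ there. Every component thus meets the single arc $\{\dot v>0\}$, so there is only one component.

Its complement has positive length. Otherwise the mean of $v\tilde q'(P)+\lambda_1/M$ would vanish, whereas it has a positive limit. On the glide, $m=v\tilde q'(0)+\lambda_1/M>0$. This proves (N2).

### 6.2 Uniqueness

Fix a small $R$. The value $J_0$ is concave in $C$ and the three coefficients of the cubic $q$, which are smooth coordinates on parameter space. By Alexandrov's theorem, it has a second-order expansion almost everywhere. Fix such a point.

Let $\Phi$ be a linear combination of $1,v,P,P^2$ with zero mean on some optimal oval. The optimal value for $L+\varepsilon\Phi$ is at most $J_0$, so it equals $J_0+O(\varepsilon^2)$. Testing on an arbitrary closed motion and optimizing over small $\varepsilon$ gives
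$$\oint(L-J_0)\,dt\ge\frac cT\Big(\oint\Phi\,dt\Big)^2.\tag{32}$$

We now choose $\Phi$ so that it measures area. Take an optimal oval $\Pi$ with speed range $[v_-,v_+]$. Let $p_\pm=p(v_\pm)$, and let $\hat p$ be the secant of $p$ through these two points. Set
$$\Phi=(P-p_-)(P-p_+)+c_1\big(P-\hat p(v)\big).$$
The first term has positive mean on $\Pi$ for small $R$, by the two-point limit above. The mean of $P-\hat p(v)$ is negative, by the strict convexity of $p$. So some $c_1>0$ gives $\Phi$ zero mean.

Describe any oval by its two branches $A_\pm(v)=|\dot v|$. Dropping exact derivatives gives
$$\oint\Phi\,dt=\sum_\pm\int\Big(M^2v^2A_\pm+\frac{\varphi(v)}{A_\pm}\Big)dv,\tag{33}$$
where $\varphi=(p-p_-)(p-p_+)+c_1(p-\hat p)$. The function $\varphi$ is nonpositive on $[v_-,v_+]$ and nonnegative outside it.

Identify an oval $\mathcal O$ with the region it bounds in the $(v,\dot v)$ plane. Then (33) gives
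$$\begin{aligned}\mathcal O\supset\Pi&\ \Longrightarrow\ \oint_{\mathcal O}\Phi\ge c\,{\rm area}(\mathcal O\setminus\Pi),\\\mathcal O\subset\Pi&\ \Longrightarrow\ \oint_{\mathcal O}\Phi\le-c\,{\rm area}(\Pi\setminus\mathcal O)+O(r^{3/2}).\end{aligned}\tag{34}$$
Here $r$ is the length of speed range lost. The error term arises because, on $\Pi$, the ratio $|\varphi|/A_\pm$ is at most a multiple of the square root of the distance to the nearer end of the range.

If the speed ranges of two ovals overlap in an interval, their union and intersection are admissible ovals. This is because the functions $A_\pm^2$, extended by zero, are Lipschitz, and the limits are pointwise in $(v,\dot v)$. Cost and period are integrals in $v$ of local expressions in each branch. The union and intersection therefore have the same total cost and total period as the original pair.

By (32) with $\Phi=v-\bar v$, any two optimal ovals have the same mean speed. Their ranges overlap, so their union and intersection are also optimal. Apply (32) and the first line of (34), with the intersection in the role of $\Pi$. The union and intersection have equal area, and the optimal oval is unique.

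### 6.3 Quadratic Growth

Normalize the period to 1, and suppose that (N3) fails. By Lemma 5, there are ovals $\mathcal O_n$ with
$$\oint(L-J_0)<\frac1n\oint\Delta^2.\tag{35}$$
Since $\oint\Delta^2\lesssim T+\oint(L-J_0)$, they form a minimizing sequence. By compactness and uniqueness, they converge uniformly to $\Pi$, and their periods converge to 1.

Start them at $\Theta=0$, and let $Z_n$ be their deviations. Formula (13) uses only (N1) and (N2). Together with (35), it gives $\|Z_n\|\lesssim\|z_n\|_\infty+|\alpha_n|$. A subsequence of $Z_n/\|Z_n\|$ thus converges weakly, and uniformly in $z$, to a nonzero solution of (14).

This solution has a nonzero normal component on some arc where $\dot v_*\ne0$. The symmetric difference of $\mathcal O_n$ and $\Pi$ therefore has area at least $c\|Z_n\|$, while their speed ranges differ by $O(\|Z_n\|)$.

By (34), either their union or their intersection has $|\oint\Phi|\ge c\|Z_n\|$. By (32), its excess cost is at least $c\|Z_n\|^2$. The two excess costs are nonnegative and add up to that of $\mathcal O_n$. In view of (12), this contradicts (35) and proves Theorem 4. ∎

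## 7. CONCLUSIONS

This paper analyzes the platoon problem (4) for nearly identical, weakly coupled vehicles with a nondegenerate nominal cycle. Such a cycle exists for the model of [1] under the conditions of Theorem 4.

First, synchronization has a sharp threshold. Above it, every closed motion that falls out of step is beaten by one that stays in step. Second, in a long platoon a slip costs $E_0\log N$ and earns the accumulated frequency mismatch on one side of it. Vehicle order therefore matters: sorting by preferred frequency requires a gap weight of order $N^2/\log^2N$, while interleaving requires only a bounded one. Third, once synchrony is lost at this scale, a taut string determines the pulse rates.

The results have limits. The limit $\eta\to0$ is taken before $N\to\infty$, and the case $Q=Q^{\rm crit}$ is not decided. We do not show that the infimum is attained, or that a synchronized optimum repeats after a single pulse. Drafting, hard gap constraints, and differences in mass or drag are not modeled.
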